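# Generic Bunching and Negative Marginal Taxes near the Top with Multidimensional Skills and Income Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study utilitarian optimal taxation with $d\ge2$ skills in the model of Boerma, Tsyvinski, and Zimin (2025). Skills have a smooth positive density on a box, disutility of effort is isoelastic, and utility of consumption is strictly concave and unbounded below. We assume that tasks are net substitutes for the most skilled worker, which is automatic when firms are identical. First, we prove that three properties are equivalent near this worker: almost nobody is bunched, marginal tax rates are nonnegative, and the classical optimal tax formula holds. Second, we prove that these properties are a knife-edge: the log densities for which they hold lie in countably many Lipschitz hypersurfaces. For a generic skill distribution, every neighborhood of the most skilled worker therefore contains a positive mass of bunched workers and a positive mass of workers with a negative marginal tax rate. In particular, the first-order approach generically fails. We impose no participation constraint and assume no regularity of the optimum.

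## 1 Introduction

We show that income effects make bunching a generic feature of optimal taxation when several skills are distributed on a box. The bunching we find occurs among the most skilled workers, and it comes with negative marginal tax rates.

With one skill, optimal marginal tax rates are nonnegative and vanish at the top of a bounded skill distribution (Mirrlees, 1971; Sadka, 1976; Seade, 1977). With several skills, most of what is known comes from the first-order approach. This approach keeps only local incentive constraints and leads to the partial differential equation of Mirrlees (1976). A central question is whether the solution of this equation is incentive compatible.

The existing answers point in different directions. Rochet and Choné (1998) find that bunching is robust for a multiproduct monopolist, because participation constraints conflict with incentive constraints. Kleven, Kreiner, and Saez (2007) observe that a tax authority has no participation constraints, and argue that bunching is absent when redistribution is moderate. Boerma, Tsyvinski, and Zimin (2025), henceforth BTZ, compute an optimum in which about one worker in ten is bunched. These workers are all weak in at least one skill.

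We answer the question in the BTZ environment, with any number $d\ge2$ of skills and a strictly concave utility of consumption that is unbounded below. Both of our results require that tasks are net substitutes for the top worker. This always holds with identical firms. With heterogeneous firms it holds when income effects outweigh the convexity of wages.

Our first result applies to every smooth positive density. Near the top worker, the absence of bunching, the nonnegativity of marginal tax rates, and the classical tax formula are equivalent. When they hold, marginal tax rates near the top obey an explicit formula.

Our second result is that they generically fail. Outside countably many hypersurfaces in the space of densities, every neighborhood of the top worker contains a positive mass of bunched workers. It also contains a positive mass of workers whose effort in some task is subsidized at the margin. With identical firms this is true however narrow the range of skills, and hence however small the motive to redistribute.

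The mechanism is geometric. The classical formula is an elliptic equation whose coefficients measure substitution between tasks. When tasks are substitutes, the top corner of the type space is obtuse in the coordinates natural to this equation. Solutions at an obtuse corner contain a singular term, which violates incentive compatibility and produces marginal tax rates of both signs. The classical formula can describe the optimum only if the coefficient of this term happens to vanish.

The difficulty is to prove this for the true optimum, which may be bunched elsewhere and is not known to be smooth. We derive all the regularity that we use from optimality.

**Literature.** Golosov and Krasikov (2023) give conditions for the validity of the first-order approach in the taxation of couples. Their baseline model, like that of Kleven, Kreiner, and Saez (2007), is quasilinear and separable across earners. The top corner is then a right angle and our obstruction is absent. The calibration in BTZ also has linear utility, so our theorems do not apply to their computed optimum. Spiritus, Lehmann, Renes, and Zoutman (2025) characterize smooth optima for general preferences. Our results show that, in the present environment, a smooth optimum without bunching is exceptional.

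Negative marginal rates appear in the finite-type computations of Judd and Su (2006). They also appear in Choné and Laroque (2010), where there is one taxable income and social weights need not decline with it. Here the planner is utilitarian, workers differ only in skills, and the conclusion is generic.

In the monopoly problem, Armstrong (1996) and Rochet and Choné (1998) tie exclusion and bunching to low types. McCann, Rankin, and Zhang (2024) describe $C^{1,1}$ solutions for uniform types on a square with quadratic costs. In their solution the natural boundary condition holds along both top edges. We know of no earlier theorem in which bunching is generic at the top.

Our proofs use the sweeping method of Rochet and Choné (1998), an interior estimate due to Caffarelli and Lions (see McCann, Rankin, and Zhang, 2023), and the singular functions of elliptic corner theory (Kondrat'ev, 1967; Grisvard, 1985).

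## 2 Environment

**Workers.** There are $d\ge2$ tasks. A worker with skills $\alpha$ who consumes $\tilde c$ and exerts efforts $\ell$ has utility $U(\tilde c)-\sum_s\ell_s^\rho$, with $\rho>2$. The function $U$ is smooth on $(0,\infty)$ and satisfies
$$U'>0>U'',\qquad U(0+)=-\infty,\qquad U'(\infty)=0.$$
Logarithmic utility qualifies, as does constant relative risk aversion above one.

We index workers by $p_s=\alpha_s^{-\rho}$. Types lie in a box $P=\prod_s[\underline p_s,\bar p_s]$, with $0<\underline p_s<\bar p_s$, and have a positive density $f\in C^2(P)$. The *top worker* is $\underline p$. We write $t=p-\underline p$, and let $\Gamma_s=\{t_s=0\}$ be the face of workers who are best at task $s$. Neighborhoods are relative to $P$.

**Technology.** A worker's effective skill is $X=\sum_s(\alpha_s\ell_s)^2$. She contributes $\frac12X^\eta$ to resources, where $1\le\eta<\rho/2$.

The case $\eta=1$ is the BTZ economy with identical firms. The case $\eta>1$ corresponds to their wage schedule under sorting, where output per worker at a firm of productivity $z$ is $\frac12zX$. To see the connection, take the optimum defined below and let $F_z$ be the distribution of $z=\eta X^{\eta-1}$. Every match satisfies
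$$zX\le X^\eta+\max_{X'\ge0}\,(zX'-X'^\eta),$$
with equality at this optimum. Hence the optimum also solves the joint allocation and assignment problem of BTZ for the firm distribution $F_z$.

## 3 Planning Problem

### 3.1 Utility Allocations

Following BTZ, we describe a bundle by $y=(c,x)$, where $c=U(\tilde c)$ and $x_s=(\alpha_s\ell_s)^\rho$. Worker $p$ values it at $u_y(p)=c-p\cdot x$. Let $\bar c=\sup U$ and $\mathcal C=U^{-1}$, with $\mathcal C=+\infty$ on $[\bar c,\infty)$. The net resource cost of a bundle is
$$N(y)=\mathcal C(c)-W(x),\qquad W(x)=\tfrac12\Big(\sum_sx_s^{2/\rho}\Big)^\eta .$$

Incentive compatible allocations correspond to convex nonincreasing indirect utilities $u$, with $x=-\nabla u$ and $c=u+p\cdot x$ almost everywhere. Given promised welfare $\mathcal U<\bar c$, the planner solves
$$\min\int fN(y)\,dp\quad\text{subject to}\quad\int f(u-\mathcal U)\,dp\ge0,\quad u\text{ convex and nonincreasing}.\tag{1}$$
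Multiplying $f$ by a constant does not change the solution, so we do not normalize it.

For a multiplier $\lambda$, define
$$V=\nabla W(x)-\mathcal C'(c)\,p,\qquad h=\mathcal C'(c)-\lambda,\qquad\mu[w]=\int f\,(hw+V\cdot\nabla w)\,dp .$$
The functional $\mu$ is the first variation of the Lagrangian $J(u)=\int f(N(y)-\lambda u)\,dp$.

**Lemma 1.** Problem (1) has a unique solution $u$. The promise binds, and $u$ minimizes $J$ over convex nonincreasing functions for some $\lambda>0$. The allocation lies in a compact set on which $c<\bar c$. Moreover, $x>0$ almost everywhere, $V$ is integrable, and
$$\mu[1]=\mu[u]=0,\qquad\mu[w]\ge0\ \text{ for every Lipschitz, convex, nonincreasing }w.\tag{2}$$

The proof is in Appendix A.1. Condition (2) is the implementability condition of BTZ.

### 3.2 Bunching and Taxation

A worker is *bunched* if another worker receives the same bundle. The tax wedge on task $s$, which is the marginal tax rate on earnings from that task, is
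$$\tau_s=1-\frac{p_s\mathcal C'(c)}{W_s(x)}=\frac{V_s}{W_s(x)},\qquad W_s=\frac{\partial W}{\partial x_s}.$$
The classical optimal tax formula and its zero-top-rate boundary condition are
$$\operatorname{div}(fV)=fh,\qquad V_s=0\ \text{ on }\Gamma_s .\tag{3}$$
We say that (3) holds near the top if $\mu[w]=0$ for all Lipschitz $w$ supported in some neighborhood of $\underline p$.

### 3.3 Substitution between Tasks

The matrix
$$A=\mathcal C''(c)\,pp^T-D^2W(x)$$
is the Hessian of the resource cost in $x$, holding the worker's utility fixed. Let $y^*=(c^*,x^*)$ be the cheapest bundle that gives the top worker her utility $u(\underline p)$. It is unique, it has $x^*>0$, and $V=0$ at $(\underline p,y^*)$. Stars denote evaluation at this point.

**Definition.** Tasks are *net substitutes at the top* if $A^*_{ss'}>0$ for all $s\ne s'$.

For $s\ne s'$ we have $W_{ss'}=(1-1/\eta)W_sW_{s'}/W$. Since $\mathcal C''/\mathcal C'^2=-U''/U'$, the definition is equivalent to
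$$-\frac{U''(\tilde c^*)}{U'(\tilde c^*)}\,W(x^*)>1-\frac1\eta,\qquad\tilde c^*=\mathcal C(c^*).\tag{S}$$
Condition (S) always holds when $\eta=1$. With the BTZ value $\eta=1.1$ and relative risk aversion at least one, it holds whenever consumption at $y^*$ is less than eleven times earnings.

## 4 Characterization

### 4.1 Bunching and the Sign of Marginal Taxes

**Theorem 1.** *Equivalence at the Top.* In the environment of Section 2, suppose (S) holds. The following are equivalent.

- (a) In some neighborhood of the top worker, the bunched workers have measure zero.
- (b) In some neighborhood of the top worker, $\tau_s\ge0$ almost everywhere for every task $s$.
- (c) The classical formula (3) holds near the top.

If they hold, then near the top the allocation is Lipschitz, $x>0$, and $u$ is strongly convex. Moreover, $\lambda U'(\tilde c^*)<1$ and, as $p\to\underline p$,
$$\frac{\tau_s}{1-\tau_s}=\left(\frac{1-\lambda U'(\tilde c^*)}{d}+o(1)\right)\frac{p_s-\underline p_s}{p_s}.\tag{4}$$

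The proof is in Appendix A.4.

The link between bunching and the sign of taxes is as follows. Workers in a bunch share a bundle, so those with less skill in a task face a lower wedge on that task. Under (b), wedges are nonnegative and tend to zero at the top. Bunches near the top must then be short, and we show that short bunches cannot be sustained there.

Formula (4) shows how rigid the classical case is. The coefficient is the same for every task, however differently the skills are distributed.

### 4.2 Generic Skill Distributions

A *Lipschitz hypersurface* in a Banach space is a set $\{\xi+\Phi(\xi)\phi:\xi\in E\}$, where $E$ is a closed hyperplane through the origin, $\phi\notin E$, and $\Phi$ is Lipschitz. Such a set is closed and nowhere dense, and it meets each line parallel to $\phi$ exactly once. We call a property *generic* if it holds outside countably many such sets. By Baire's theorem, a generic property holds on a dense residual set.

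**Theorem 2.** *Generic Bunching and Subsidies.* Fix $d\ge2$, $P$, $U$, $\rho$, $\eta$ and $\mathcal U$ as above, and an integer $k\ge2$. For generic $\log f\in C^k(P)$, the following is true. If the optimum satisfies (S), as it always does when $\eta=1$, then in every neighborhood of the top worker:

1. a positive mass of workers is bunched;
2. a positive mass of workers faces a strictly negative marginal tax rate on some task;
3. the classical formula (3) fails.

**Corollary 1.** *Failure of the First-Order Approach.* For the same generic densities, if (S) holds, the optimum does not solve the relaxed problem obtained by dropping convexity from (1). Hence no solution of the relaxed problem is incentive compatible.

The proofs are in Appendices A.5 and A.6.

We describe the intuition for two skills. The principal part of (3) is $\sum A_{ss'}\partial_s\partial_{s'}u$. A linear change of variables turns it into the Laplacian at the top. It also turns the top corner into a sector of angle $\omega$, where
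$$\cos\omega=-\frac{A_{12}}{\sqrt{A_{11}A_{22}}}.\tag{5}$$
Under (S) the angle is obtuse, so $\nu=\pi/\omega$ lies strictly between one and two. For example, take logarithmic utility, $\eta=1$ and $\rho=2.8$, and suppose the top worker consumes her earnings and earns equal amounts in both tasks. Then $\omega\approx124^\circ$ and $\nu\approx1.45$.

In polar coordinates, $r^\nu\cos\nu\vartheta$ is harmonic and satisfies the boundary conditions. Its Hessian is unbounded and indefinite, so any nonzero multiple of it destroys convexity. Its gradient points away from the corner on one face and toward it on the other. It thus creates wedges of both signs and of order $r^{\nu-1}$, which dominate the positive wedges of order $r$ in (4). The proof shows that a small change in the density moves the coefficient of this term.

Two common simplifications conceal the term. With linear utility and identical firms, $A$ is diagonal and the term is a quadratic polynomial. With two symmetrically distributed skills, the solution is symmetric while the term is antisymmetric.

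## 5 Conclusion

When several skills are distributed on a box and tasks are net substitutes at the top, the utilitarian optimum generically features bunching and negative marginal tax rates among the most skilled. Tax formulas that account for global incentive constraints, such as those of BTZ, are therefore needed even when the motive to redistribute is weak.

Our results are qualitative. They do not measure the affected population or describe the shape of the bunches, and they do not cover unbounded skills or type spaces with smooth boundary. When $\eta>1$, genericity holds the wage schedule fixed, so the supporting firm distribution varies with the skill distribution.

## Appendix A. Proofs

The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. We write $A:B=\operatorname{tr}(AB)$ and $T_r=\{t\ge0:\sum_st_s<r\}$. Balls $B_\sigma(t_0)$ are intersected with $P$.

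Let $\theta=2\eta/\rho<1$. The function $W^{1/\theta}$ is concave and homogeneous of degree one, and
$$W_s\ge\tfrac\theta2x_s^{\theta-1},\qquad-D^2W\ge\tfrac{\theta(1-\theta)}2\operatorname{diag}(x_s^{\theta-2}).\tag{A.1}$$
For the second bound, let $a_s$ be the share of task $s$ in $\sum_sx_s^{2/\rho}$. The second derivative of $W$ in the direction $(x_s\xi_s)_s$ is
$$\theta W\Big[(\theta-\tfrac2\rho)\big(\textstyle\sum a_s\xi_s\big)^2-(1-\tfrac2\rho)\sum a_s\xi_s^2\Big]\le-\theta(1-\theta)W\sum a_s\xi_s^2,$$
and $Wa_s\ge x_s^\theta/2$. Thus $N$ is strongly convex, and $A\ge\kappa I$, on compact sets of bundles with $c<\bar c$.

### A.1 Lemma 1

**Existence.** Normalize $\int f=1$. Lowering $u$ by a constant lowers the cost, so we may take the promise to bind. By Jensen's inequality the cost is at least $\mathcal C(\mathcal U+\int fp\cdot x)-W(\int fx)$. Since $\mathcal C$ is superlinear and $W$ is sublinear, a minimizing sequence is bounded in $W^{1,1}$.

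By convexity, a subsequence converges in $L^1$ and its gradients converge almost everywhere. The terms $W(x)$ are uniformly integrable, and Fatou's lemma applies to $\mathcal C(c)$. So the limit is optimal, and strict convexity gives uniqueness. The value of (1) is convex and strictly increasing in $\mathcal U$. Any subgradient $\lambda>0$ makes $u$ a minimizer of $J$.

**Boundedness.** Let $Y$ be the closure of the set of bundles assigned at interior points where $u$ is differentiable. Since $u$ is bounded below, $c\ge\underline p\cdot x-K$ on $Y$. It therefore suffices to bound $N$ above on $Y$. We adapt the discounting device of Madarász and Prat (2017).

Choose $\epsilon>0$ and $\bar N$ so that $\mathcal C'(c-\epsilon)\ge2\lambda$ whenever $N(y)>\bar N$. Reduce the consumption utility of each $y\in Y$ by
$$\delta(y)=\min\{\epsilon,\ (N(y)-\bar N)_+/(2\lambda)\},$$
and let workers choose again. An interior worker has a best choice, because $u_y(p)\to-\infty$ as $|y|\to\infty$ in $Y$.

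Almost every worker had a unique best bundle $y_1$, and now takes the modified version of some $y_2$. Revealed preference gives either $y_2=y_1$ or $\delta(y_2)<\delta(y_1)$. In both cases $N(y_1)-N(y_2)\ge2\lambda(\delta(y_1)-\delta(y_2))$. The cut in consumption saves at least a further $2\lambda\delta(y_2)$, and her utility falls by at most $\delta(y_1)$.

Hence $J$ falls by at least $\lambda\int f\delta(y_1)$. Optimality gives $N\le\bar N$ almost everywhere, and therefore on $Y$. So $Y$ is compact, $c<\bar c$ on $Y$, and $u$ is Lipschitz.

**First variation.** For $w$ as in (2), differentiate $J(u+aw)$ at $a=0+$, using monotone convergence for the term in $W$. The choice $w=-\sum_sp_s$ shows that $\nabla W(x)$ is integrable, so $x>0$ almost everywhere. General $w$ gives $\mu[w]\ge0$. Adding a constant to $u$ and rescaling $u$ are two-sided variations, which give the equalities. ∎

We record one consequence. Taking $w=(\delta-\sum_st_s)_+$ in (2) gives
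$$\int_{T_\delta}f\sum_sV_s\,dp\le K\delta^{d+1}.\tag{A.2}$$

### A.2 Interior Regularity and Sweeping

A bundle $y$ *supports* $p$ if $u_y\le u$ on $P$ with equality at $p$. Let $O$ be the set of interior types supported by some bundle with $x>0$. It has full measure.

**Lemma 2.** The set $O$ is open and $u\in C^{1,1}_{\rm loc}(O)$.

*Proof.* We follow the argument of Caffarelli and Lions. Let $y_0$ support $p_0\in O$, with $x_0>0$. For small $r$, let $H$ be the maximum of $u-u_{y_0}$ on the ball of radius $r$ around $p_0$. Suppose $H>0$, and let it be attained at $p_0+re$ with $|e|=1$. Every subgradient of $u-u_{y_0}$ at that point is $ae$ with $a\ge H/r$. Hence $u-u_{y_0}\ge(H/r)\,e\cdot(p-p_0)$ whenever $e\cdot(p-p_0)\ge r$.

Define a bundle $y$ by
$$u_y=u_{y_0}+\frac{\epsilon H}r\big(e\cdot(p-p_0)+r\big).$$
Since $H\le Kr$, we can fix $\epsilon\le1/2$ so that $y$ stays in a compact set of bundles with $x>0$ and $c<\bar c$. Put $b=(u_y-u)_+$ and $Z=\{b>0\}$. The convex set $Z$ lies in the slab $|e\cdot(p-p_0)|<r$. Also $b\le2\epsilon H$ and $b(p_0)=\epsilon H$.

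Compare $u$ with the feasible function $u+b$. Strong convexity and integration by parts give
$$\kappa\int|\nabla b|^2\le\int f\,(hb+V\cdot\nabla b)\le K\int_Pb+K\int_{\partial P}b\le KH|Z|,$$
where $h$ and $V$ are evaluated at the fixed bundle $y$. The last step holds because $Z$ contains the cone from $p_0$ over $Z\cap\partial P$.

On the set $(p_0+Z)/2$ we have $b\ge\epsilon H/2$. Segments of length $2r$ in the direction $e$ from this set stay in $P$ and leave the slab. Hence $\int|\nabla b|^2\ge\kappa H^2|Z|/r^2$, and so $H\le Kr^2$.

It follows that $u$ is differentiable at $p_0$. Subgradients at nearby points are then close to $\nabla u(p_0)$, so the same bound holds uniformly at those points. A convex function with such a bound is $C^{1,1}$. ∎

On $O$ the chain rule gives $DV=AD^2u-\mathcal C'I$. Therefore $\mu$ has density $fm$ on $O$, where
$$m=g-A:D^2u,\qquad g=h+d\,\mathcal C'(c)-V\cdot\nabla\log f.\tag{A.3}$$

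For $p\in O$, the *leaf* $L(p)$ is the convex set of types supported by $y(p)$. Interior types in $L(p)$ belong to $O$ and receive the same bundle. Thus $p$ is bunched if and only if $L(p)\ne\{p\}$.

The next lemma is a version of Rochet–Choné sweeping that allows for the unbounded marginal product in (A.1). For $\epsilon>0$, let $\Omega_\epsilon$ be the set of $p\in P$ such that every $y\in Y$ supporting $p$ has $\min_sx_s>\epsilon$. This set is relatively open, and every point of $O$ lies in some $\Omega_\epsilon$.

**Lemma 3.** On $\Omega=\Omega_\epsilon$, the functional $\mu$ is a finite signed measure $\mu_+-\mu_-$. It equals $fm\,dp$ in the interior and $fV\cdot n\,dS$ on the boundary, where $n$ is the outer normal and $y(p)$ is the trace of the allocation. There is a measure $\gamma$ on pairs $(p,p')\in\Omega\times P$ such that:

1. its first marginal is $\mu_-$, and its second marginal agrees with $\mu_+$ on $\Omega$;
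2. $\mathbb E[p'\mid p]=p$;
3. almost surely, $p'\ne p$ and $y(p)$ supports $p'$.

*Proof.* Let $\chi_j(x)\in[0,1]$ be smooth, equal to zero when $\min x_s\le1/j$ and to one when $\min x_s\ge2/j$. Define $\mu^j$ by replacing $\nabla W$ with $\chi_j\nabla W$ in $\mu$. The gradient of a Lipschitz convex function has bounded variation on $P$, so the Gauss–Green formula makes $\mu^j$ a finite signed measure. For large $j$ it agrees with $\mu$ on $\Omega$ and has the stated form.

By (2), $\mu^j[1]=0$ and $\mu^j[w]\ge\mu[w]\ge0$ for Lipschitz convex nonincreasing $w$. Moreover, $\mu^j[u]=\theta\int f(1-\chi_j)W\to0$.

Strassen's (1965) theorem concerns two compactly supported measures of equal mass. If the second gives a weakly larger integral to every convex nonincreasing function, they have a coupling with $\mathbb E[p'\mid p]\le p$. Let $\gamma^j$ be such a coupling of $\mu^j_-$ and $\mu^j_+$.

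Extend $y(p)$ to a Borel selection of supporting bundles in $Y$, with $\min_sx_s(p)\le\epsilon$ off $\Omega$. Then
$$\mu^j[u]=\int\big(u(p')-u_{y(p)}(p')\big)\,d\gamma^j+\int x(p)\cdot\big(p-\mathbb E[p'\mid p]\big)\,d\mu^j_- .$$
Both terms are nonnegative, so both tend to zero.

Let $\gamma$ be a weak subsequential limit of the restrictions of $\gamma^j$ to $\Omega\times P$. Their first marginal is fixed, so we may pass to the limit in bounded integrands that are Borel in $p$ and continuous in $p'$. Since $x(p)>0$ on $\Omega$, this gives property 2 and the support property.

If $p\notin\Omega$ and $p'$ lies in a fixed compact subset of $\Omega$, the first integrand is bounded away from zero, because $Y$ is compact. The $\gamma^j$-mass of such pairs thus tends to zero, which gives property 1. Finally, $p'\ne p$ almost surely because $\mu_+$ and $\mu_-$ are mutually singular. ∎

**Lemma 4.** If $m=0$ almost everywhere on $O\cap T_r$, then near the top $y$ is Lipschitz and every $x_s$ is bounded away from zero.

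*Proof.* By (A.1) and (A.2), there is $\epsilon>0$ such that points of $O$ with $\min_sx_s\ge2\epsilon$ accumulate at the top. Let $\chi(x)$ be smooth, equal to zero when $\min x_s\le\epsilon$ and to one when $\min x_s\ge2\epsilon$. Extend $\chi(x(p))$ by zero off $O$.

This function vanishes near every interior type outside $O$, since all limits of gradients at such a type have a zero component. Where $\min x_s\ge\epsilon$, convexity and (A.3) give $\kappa|D^2u|\le g\le K$. So $\chi(x(p))$ is Lipschitz on the interior of $T_r$, and it is therefore positive near the top. There $\min x_s\ge\epsilon$ and $|D^2u|\le K$. ∎

### A.3 Expansion at the Top

For $I\subset\{1,\dots,d\}$, let $\mathcal K_I=\{t:t_s\ge0\text{ for }s\in I\}$. Call $H$ *$A$-harmonic on* $\mathcal K_I$ if $\int_{\mathcal K_I}A\nabla H\cdot\nabla\zeta=0$ for all Lipschitz $\zeta$ with bounded support. In the coordinates $z=A^{-1/2}t$, this means that $H$ is harmonic with zero normal derivative.

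**Lemma 5.** Let $A$ be a constant positive definite matrix with nonzero off-diagonal entries. Consider the $A$-harmonic functions on $\mathcal K_I$ with Lipschitz gradient, $H(0)=0$ and $\nabla H(0)=0$. They are exactly the traceless quadratic forms $a|z|^2+Q(\Pi z)$, where $\Pi$ is the orthogonal projection onto the largest subspace contained in the cone. In particular, $H=0$ if $I=\{1,\dots,d\}$.

*Proof.* Expand $H$ in the Neumann eigenfunctions of the spherical section of the cone. Each coefficient solves an Euler equation in $|z|$ and is bounded by $K|z|^2$ on $(0,\infty)$. So $H$ is homogeneous of degree two.

By reflection, $H$ is smooth away from faces of codimension at least two. The function $|D^2H|^2$ is bounded, is homogeneous of degree zero, and has zero normal derivative. Its Laplacian is $2|D^3H|^2$. Test this identity on the spherical section against $\chi^2$, where $\chi$ vanishes near those faces. This gives
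$$\int\chi^2|D^3H|^2\le K\int|\nabla\chi|^2.$$
Sets of codimension two have zero capacity, so $D^3H=0$.

The boundary condition now says that each normal $n_s=A^{1/2}e_s$, $s\in I$, is an eigenvector of $D^2H$. Since $n_s\cdot n_{s'}=A_{ss'}\ne0$, their eigenvalues coincide. This gives the stated form. The converse is immediate. ∎

**Lemma 6.** Suppose (S) holds and $h^*\ge0$. Suppose also that, near the top, $y$ is Lipschitz, $x>0$, $V_s=0$ on $\Gamma_s$, and

- (i) $\int_{B_\sigma(0)}|m|\le K\sigma^{d+1}$;
- (ii) $\int_{B_\sigma(t_0)}|m|\le K\tilde\sigma^{d+1}$ whenever the leaves of all interior types in $B_\sigma(t_0)$ lie in $B_{\tilde\sigma}(t_0)$.

Then $S=(g^*/d)(A^*)^{-1}$ is positive definite and, as $t,t'\to0$,
$$\nabla u(t)-\nabla u(t')=S(t-t')+o(|t-t'|).\tag{A.4}$$

*Proof.* The boundary conditions give $y(\underline p)=y^*$, and $g^*=h^*+d\,\mathcal C'(c^*)>0$.

**The frozen equation.** Fix $t_0$ near the top, and let a subscript $0$ denote evaluation there. Put $S_0=(g_0/d)A_0^{-1}$ and
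$$v_0=u-u_{y(t_0)}-\tfrac12(t-t_0)^TS_0(t-t_0).$$
Taylor's formula gives
$$A_0\nabla v_0=\big[V-V_0+(\mathcal C'_0-g_0/d)(t-t_0)\big]+O(|t-t_0|^2).$$
The field in brackets is tangent to every face through $t_0$. By (A.3), its divergence is $-m+O(|t-t_0|)$. Hence, for $\zeta$ supported in a ball around $t_0$ that meets no other face,
$$\Big|\int A_0\nabla v_0\cdot\nabla\zeta\Big|\le K\int\Big(|t-t_0|^2|\nabla\zeta|+\big(|t-t_0|+|m|\big)|\zeta|\Big).\tag{A.5}$$

Define
$$e(t_0,\sigma)=\sigma^{-1}\sup_{B_\sigma(t_0)}|\nabla u(t)-\nabla u(t_0)-S(t-t_0)|.$$
We must show that $e(t_0,\sigma)\to0$ as $(t_0,\sigma)\to0$. We use induction on the number of positive coordinates of $t_0$.

**The vertex.** Let $t_0=0$. The functions $v_0(\sigma\,\cdot)/\sigma^2$ have uniformly Lipschitz gradients. By (i) and (A.5), every limit as $\sigma\to0$ is $A^*$-harmonic on the orthant. Lemma 5 shows that the limit is zero.

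**The inductive step.** Suppose $e(t_j,\sigma_j)\ge\epsilon_0$ with $(t_j,\sigma_j)\to0$. We may assume that $\epsilon_0$ is less than half the smallest eigenvalue of $S$, and that all $t_j$ have the same set $I$ of zero coordinates.

Let $R_j$ be the smallest positive coordinate of $t_j$, and obtain $t_j'$ by setting that coordinate to zero. For $\sigma\ge R_j$ we have $e(t_j,\sigma)\le4e(t_j',2\sigma)$. By induction, $e(t_j,R_j)\to0$, and $\sigma_j<R_j$ for large $j$. Increase $\sigma_j$ to the largest radius below $R_j$ at which $e=\epsilon_0$. Since $\epsilon_0\le(R_j/\sigma_j)e(t_j,R_j)$, we have $R_j/\sigma_j\to\infty$.

For a small fixed $\kappa$, take $\sigma\in[\sigma_j,\kappa R_j]$. On $B_\sigma(t_j)$ we have $|\nabla u-\nabla u(t_j)|\le K\sigma$. On the sphere of radius $\sigma/\kappa$ this quantity is at least $\epsilon_0\sigma/\kappa>K\sigma$. So no leaf joins the ball to the sphere, and (ii) gives
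$$\int_{B_\sigma(t_j)}|m|\le K\sigma^{d+1}\qquad\text{for }\sigma_j\le\sigma\le\kappa R_j.\tag{A.6}$$

Let $v_j$ be the function $v_0$ for the point $t_j$. Along a subsequence, $v_j(t_j+\sigma_j\,\cdot)/\sigma_j^2$ converges in $C^1_{\rm loc}$ to a function $H$. By (A.5) and (A.6), $H$ is $A^*$-harmonic on $\mathcal K_I$. It is nonzero because $e(t_j,\sigma_j)=\epsilon_0$. By the explicit description in Lemma 5, it is a limit of $A(t_j)$-harmonic quadratic forms $H_j$.

We now track the component of $v_j$ along $H_j$ across scales. Use the coordinates $z=A(t_j)^{-1/2}(t-t_j)$. Fix a nonzero smooth $\beta\ge0$ supported in $(1/2,1)$, and set
$$M_j(\sigma)=\sigma^{-d-4}\int v_jH_j\,\beta(|z|/\sigma)\,dz.$$
The equation
$$\chi''+\frac{d+3}r\chi'=\beta(r)-2^{-d-4}\beta(r/2)$$
has a solution that is constant near zero and vanishes for $r\ge2$, because the right side integrates to zero against $r^{d+3}$.

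The function $\zeta=\sigma^{-d-2}H_j\chi(|z|/\sigma)$ has zero normal derivative. After decreasing $\kappa$, (A.5) and (A.6) give, for $\sigma_j\le\sigma\le\kappa R_j$,
$$|M_j(\sigma)-M_j(2\sigma)|=\Big|\int v_j\Delta\zeta\Big|=\Big|\int\nabla v_j\cdot\nabla\zeta\Big|\le K\sigma .$$
At radii comparable to $\kappa R_j$, $M_j$ tends to zero because $e(t_j,R_j)\to0$. Summing over dyadic radii gives $M_j(\sigma_j)\to0$. But $M_j(\sigma_j)\to\int H^2\beta>0$, a contradiction. ∎

### A.4 Theorem 1

**(a) implies (c).** By Lemma 3, both $\mu_+$ and $\mu_-$ are concentrated on bunched types within $O$. They are absolutely continuous there, so $m=0$ almost everywhere near the top. By Lemma 4, on a small $T_r$ the allocation is Lipschitz and $x$ is bounded away from zero.

Every bundle supporting $p\in T_r$ then has the form
$$y(p)+\sum_{s:\,t_s=0}a_s(\underline p_s,e_s),\qquad a_s\ge0.\tag{A.7}$$
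Hence $T_r\subset\Omega_\epsilon$ for some $\epsilon$. On $T_r$ the measure $\mu$ consists only of the terms $-fV_s\,dS$ on the faces $\Gamma_s$. We show that these vanish. Intersections of faces are null for $\mu_\pm$ and can be ignored.

First, $\gamma$ gives no mass to pairs with $p\in\Gamma_s$ and $p'\in\Gamma_s\cap T_r$. Almost every such pair would have $V_s(p)>0>V_s(p')$. But $y(p)$ supports $p'$, so by (A.7) it differs from $y(p')$ by a nonnegative multiple of $(\underline p_s,e_s)$. This implies $V_s(p)\le V_s(p')$.

Now take $p\in\Gamma_s\cap T_r$. The martingale property keeps $p'$ in $\Gamma_s$. It also gives $\sum_it_i'\le\sum_it_i$, and hence $p'\in T_r$, with positive conditional probability. Therefore $\mu_-(T_r)=0$.

Suppose $\mu_+(\Gamma_s\cap T_r)>0$. Then a set of positive surface measure in this face is joined to types off the face by segments, each supported by a single bundle in $Y$. So there is a closed box in $T_r$, with base in $\Gamma_s$, in which such segments join a positive measure of base points to the lid.

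Let $u_0^*$ and $u_1^*$ be the convex conjugates, on $\mathbb R^{d-1}$, of the restrictions of $u$ to the base and the lid. Let $\Xi$ be the compact set of tangential slopes of bundles in $Y$ that support both a base point and a lid point. For $0<a<1$, every point of
$$\partial\big((1-a)u_0^*+au_1^*\big)(\Xi),$$
placed at the fraction $a$ of the height of the box, lies inside such a segment.

The Monge–Ampère measure $\Xi\mapsto|\partial\phi(\Xi)|$ is superadditive in the convex function $\phi$ (Figalli, 2017, Chapter 2). The displayed set therefore has measure at least $(1-a)^{d-1}|\partial u_0^*(\Xi)|>0$. Integrating over $a$ gives a positive mass of bunched workers in $T_r$, contrary to (a). Hence $\mu=0$ on $T_r$.

**(c) implies (b) and the final assertions.** By Lemma 4, near the top $y$ is Lipschitz and $x>0$. So the boundary conditions hold pointwise, and $y(\underline p)=y^*$.

We claim that $h^*>0$. Suppose instead that $h^*\le0$. Let
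$$\hat u(p)=\max\{u_y(p):N(y)\le N(y^*)\}$$
be indirect utility under a lump-sum tax. It is smooth, convex and nonincreasing. Its allocation satisfies $\hat V=0$ and $\hat y(\underline p)=y^*$.

By homogeneity of $W$, the least disutility of earning $Q$ is $\Psi(p)Q^{1/\theta}$, with $\Psi$ strictly increasing in each $p_s$. Hence earnings and consumption under the lump-sum tax are strictly highest at the top. So $\hat h<0$ for all $p\ne\underline p$.

On the set $\{\hat u>u\}$, convexity of $N$ gives
$$N(y)-\lambda u\ \ge\ N(\hat y)-\lambda\hat u+\hat h\,(u-\hat u)\ >\ N(\hat y)-\lambda\hat u .$$
Since $\max(u,\hat u)$ is feasible, this set is empty. Thus $v=u-\hat u\ge0$, with $v(\underline p)=0$. For $\zeta\ge0$ supported near the top, (c) gives
$$\int f\big[(V-\hat V)\cdot\nabla\zeta+(h-\hat h)\zeta\big]=-\int f\hat h\zeta\ge0 .$$

By the mean value theorem, $v$ is a supersolution of a linear uniformly elliptic equation in divergence form with bounded coefficients. Even reflection across the faces makes the top an interior point. By the weak Harnack inequality (Gilbarg and Trudinger, 2001, Theorem 8.18), a nonnegative supersolution that vanishes at an interior point vanishes nearby. Then $\hat h=0$ near the top, a contradiction. This proves the claim.

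Lemma 6 now applies with $m=0$, and (A.4) gives strong convexity. By the chain rule, $V$ satisfies the analogue of (A.4) with the matrix $A^*S-\mathcal C'(c^*)I=(h^*/d)I$. Comparing $t$ with its projection on $\Gamma_s$ gives
$$V_s=\big(h^*/d+o(1)\big)\,t_s .\tag{A.8}$$
This proves (b). It also proves (4), because $\tau_s/(1-\tau_s)=V_s/(p_s\mathcal C')$ and $\mathcal C'=1/U'$.

**(b) implies (a).** We verify the hypotheses of Lemma 6 in four steps.

*Step 1: continuity at the top.* By (b) and (A.2), the mean of $|V|$ over $T_\delta$ is $O(\delta)$. The strongly convex function $\Phi(x)=\mathcal C(u(\underline p)+\underline p\cdot x)-W(x)$ is minimized at $x^*$, and $\nabla\Phi(x(p))=-V+O(|t|)$. So the mean of $|x-x^*|$ over $T_\delta$ tends to zero. As $u$ is Lipschitz, $u-u_{y^*}=o(|t|)$.

Every bundle supporting the top therefore has $x\ge x^*$. Hence $T_r\subset\Omega_\epsilon$ for small $r$ and $\epsilon$. The interior of $T_r$ then lies in $O$, and $V\ge0$ everywhere there. Any limit $x$ of $x(p)$ at the top satisfies $x\ge x^*$ and $\nabla\Phi(x)\le0$. Thus $\nabla\Phi(x)\cdot(x-x^*)\le0$, which forces $x=x^*$. In particular, $V(p)\to0$ at the top.

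*Step 2: the boundary condition.* Apply (2) to
$$w=\Big(\delta\big(1-r^{-1}\textstyle\sum_{i\ne s}t_i\big)-t_s\Big)_+ .$$
Since $V\ge0$, we obtain $\int_{\{w>0\}}fV_s\le K\delta^2$. Divide by $\delta$ and let $\delta\to0$. The trace of $V_s$ vanishes on $\Gamma_s\cap T_r$, so $\mu$ has no boundary part in $T_r$.

*Step 3: leaves are short.* Let $p$ be an interior type near the top. An interior type $p'\in L(p)\cap T_r$ has the same bundle and has $V(p')\ge0$. So $p_s'\le p_s+V_s(p)/\mathcal C'(c(p))$ for every $s$. Since $L(p)$ is convex and $V(p)$ is small, the whole leaf satisfies
$$|t'|\le|t|+K|V(p)|.\tag{A.9}$$

*Step 4: the multiplier is small on short leaves.* Fix $p$ near the top, outside a $\mu_-$-null set. By Lemma 3 and Steps 2 and 3, $p$ is the mean of a distribution of interior types $p'\in L(p)$ with $m(p')>0$. We may assume that $u$ is twice differentiable at $p$ and at these types. By (A.3), $|D^2u(p')|\le K$.

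Write $A(p)=\sum_ia_ia_i^T$ and define, for interior types $q\in L(p)$,
$$\Lambda(q)=\limsup_{j\to\infty}\,j^2\sum_i\big[u(q+a_i/j)+u(q-a_i/j)-2u(q)\big].$$
This function is finite by Lemma 2. It is convex because $u$ is affine on $L(p)$. Jensen's inequality gives
$$A(p):D^2u(p)\le\mathbb E\big[A(p):D^2u(p')\mid p\big].$$
The bundle is constant on the leaf, so $A$ and $g$ are Lipschitz along it. Since $A(p'):D^2u(p')<g(p')$, we conclude that
$$m_-(p)\le K\operatorname{diam}L(p).\tag{A.10}$$

By (A.3) and (A.10), $D^2u$ is bounded near the top, so $y$ is Lipschitz there. Under the premise of (ii), the $\mu_+$-mass of $B_\sigma(t_0)$ is coupled to $\mu_-$-mass on leaves contained in $B_{\tilde\sigma}(t_0)$. Hence (A.10) gives (ii). Since $|V|\le K|t|$, (A.9) and (ii) give (i).

Finally, (2) with $w=(\delta-\sum_st_s)_+$ and $V\ge0$ gives $\int fhw\ge0$, and so $h^*\ge0$. Lemma 6 now shows that $u$ is strongly convex near the top. This proves (a). ∎

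### A.5 Theorem 2

Let $E_n$ be the set of $\log f\in C^k(P)$ with $\|\log f\|_{C^2}\le n$ whose optimum satisfies (S) and the following conditions:

- on $P$, $|x|\le n$ and $1/n\le\mathcal C(c)\le n$;
- on $T_{1/n}$, formula (3) holds, $\min_sx_s\ge1/n$, and $y$ has Lipschitz constant at most $n$.

By Theorem 1, it suffices to cover each $E_n$ by countably many Lipschitz hypersurfaces.

Fix $\log f\in E_n$ and let $\log\tilde f\in E_n$ be close to it. Tildes refer to the optimum for $\tilde f$. Put $\varphi=\log(\tilde f/f)$ and $w=\tilde u-u$. Constants may depend on $n$ and $f$, but not on $\tilde f$. We derive an inequality that every such $\varphi$ satisfies, and then exhibit a direction that violates it.

**Step 1: stability.** Let $D=N(y)+N(\tilde y)-2N((y+\tilde y)/2)$. We have
$$|\tilde y-y|^2+|N(\tilde y)-N(y)|^2\le KD.$$
The bounds on $\tilde y-y$ and on the change in $\mathcal C$ follow from strong convexity. For the change in $W$, concavity of $W^{1/\theta}$ gives, with $a=W(x)$ and $b=W(\tilde x)$,
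$$W\Big(\frac{x+\tilde x}2\Big)\ge\Big(\frac{a^{1/\theta}+b^{1/\theta}}2\Big)^\theta\ge\frac{a+b}2+\kappa\frac{(a-b)^2}{a+b}.$$

Compare $u$ with $(u+\tilde u)/2$ in the Lagrangian for $f$, and $\tilde u$ with $u$ in the Lagrangian for $\tilde f$. Together these comparisons give
$$\int fD\le\int(f-\tilde f)\big(N(\tilde y)-N(y)-\tilde\lambda w\big)+(\tilde\lambda-\lambda)\int fw .$$
Both promises bind, so $\int fw=\int(f-\tilde f)(\tilde u-\mathcal U)$. Also $\lambda=\int f\mathcal C'(c)/\int f$, so $|\tilde\lambda-\lambda|\le K(\|\varphi\|_2+\|\tilde y-y\|_2)$. By the Cauchy–Schwarz inequality,
$$\|w\|_{H^1(P)}+|\tilde\lambda-\lambda|\le K\|\varphi\|_2.\tag{A.11}$$
Given the uniform Lipschitz bound, $\tilde y\to y$ uniformly on $T_{1/n}$ as $\varphi\to0$.

**Step 2: the equation for the difference.** On $T_{1/n}$, the mean value theorem gives
$$F:=\tilde V-V=\mathbf a\nabla w+\mathbf bw,$$
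where $\mathbf a$ is the average of $A$ between $y$ and $\tilde y$. The coefficients are uniformly Lipschitz and $\mathbf a$ is uniformly positive definite. By (3), $F_s=0$ on $\Gamma_s$ and
$$\operatorname{div}F=R-V\cdot\nabla\varphi,\qquad|R|\le K\big(|w|+|\nabla w|+|\tilde\lambda-\lambda|\big),\tag{A.12}$$
where $R=\tilde h-h-F\cdot\nabla\log\tilde f$.

If $d=2$, let $p^0$ be the top. If $d\ge3$, choose $p^0$ near the top with $t_1=t_2=0$ and all other coordinates positive. In that case $V(p^0)\ne0$ by (A.8). In both cases $A_{12}(p^0)>0$.

Use the coordinates $z=\mathbf a(p^0)^{-1/2}(p-p^0)$, and transform vector fields accordingly. Near $p^0$, the type space becomes the wedge $\{0\le\vartheta\le\omega\}\times\mathbb R^{d-2}$, where $(r,\vartheta)$ are polar coordinates orthogonal to its edge. The angle is given by (5) for the matrix $\mathbf a(p^0)$. Thus $\nu=\pi/\omega$ stays in a compact subset of $(1,2)$. Fix $q$ so large that $d/q<2-\nu$ on this subset.

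We use Theorem 1.2 of Geng and Shen (2010). On a bounded convex domain, if $v\in W^{1,q}$ satisfies $\int\nabla v\cdot\nabla\zeta=\langle\Theta,\zeta\rangle$ for all $\zeta\in W^{1,q'}$, then $\|\nabla v\|_q\le K\|\Theta\|_{(W^{1,q'})^*}$. Here $1<q<\infty$, and $K$ depends only on $d$, $q$ and the Lipschitz character of the domain.

Apply this on the transformed box to $w$ times a cutoff supported near $p^0$. If the support is small, the term containing $\mathbf a-I$ is absorbed on the left. By Sobolev's inequality, the remaining terms are bounded by a constant times
$$\|w\|_{W^{1,q_*}}+|\tilde\lambda-\lambda|+\|V\cdot\nabla\varphi\|_{q_*},$$
with norms over a ball containing the support and $q_*=dq/(d+q)<d$. Repeat finitely often, until the exponent is at most two. By (A.11), on a fixed ball $B$ around $p^0$,
$$\|w\|_{W^{1,q}(B)}+|\tilde\lambda-\lambda|\le K[\varphi],\qquad[\varphi]:=\|V\cdot\nabla\varphi\|_{L^d(T_{1/n})}+\|\varphi\|_2 .\tag{A.13}$$

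**Step 3: the obstruction.** Let
$$\psi=|z|^{2-d-2\nu}\,r^\nu\cos\nu\vartheta ,$$
the Kelvin transform of $r^\nu\cos\nu\vartheta$. Away from the origin it is $C^1$ and harmonic, with zero normal derivative. It is homogeneous of degree $2-d-\nu$. Let $\zeta$ be $\psi$ times a fixed radial cutoff that equals one near the origin and is supported in $B$.

Multiply (A.12) by $\zeta$. The field $F-F(p^0)$ is tangent to both faces and is $O(|z|)$. Write it as $\nabla\bar w+G$, where
$$\bar w=w-w(p^0)-\nabla w(p^0)\cdot z,\qquad G=(\mathbf a-I)\nabla w+\mathbf bw-\mathbf b(p^0)w(p^0).$$
Both allocations are Lipschitz near the top, so $\bar w=O(|z|^2)$. This is the point at which incentive compatibility excludes the singular term.

Integrate by parts twice outside the ball of radius $\epsilon$. The terms on its surface are $O(\epsilon^{2-\nu})$, which tends to zero because $\nu<2$. Hence
$$\int\zeta\,(R-V\cdot\nabla\varphi)=\int\bar w\,\Delta\zeta-\int G\cdot\nabla\zeta ,$$
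where $\Delta\zeta$ is bounded and vanishes near the origin.

Consider the term in $\bar w$. The component of $\nabla w(p^0)$ along the edge contributes nothing, because $\zeta$ is even in the edge coordinates. Its other components are at most $K|w(p^0)|$, because $F(p^0)$ is parallel to the edge. So this term is at most $K\sup_B|w|$.

Next, Morrey's inequality gives
$$|G|\le K\big(|z||\nabla w|+|z|^{1-d/q}\|w\|_{W^{1,q}(B)}\big).$$
We have $|\zeta|+|z||\nabla\zeta|\le K|z|^{2-d-\nu}$ and $d/q<2-\nu$. Hölder's inequality therefore bounds the terms in $R$ and $G$ by a constant times the left side of (A.13). We conclude that
$$\Big|\int\zeta\,V\cdot\nabla\varphi\,dp\Big|\le K_0[\varphi].\tag{A.14}$$
The function $\zeta$ depends on $\tilde f$ only through $\mathbf a(p^0)$. As $\varphi\to0$, it converges in $L^1$ to the function $\zeta_0$ built from $A(p^0)$.

**Step 4: a direction that violates the obstruction.** Use the coordinates and the function $\psi$ for $A(p^0)$. Let $\phi_\delta(z)=\phi_1(z/\delta)$, with $\phi_1$ smooth and compactly supported in the open wedge.

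If $d=2$, then $V=(h^*/2)z+o(|z|)$ by (A.8), and $\operatorname{div}(\psi z)=(2-\nu)\psi$. Hence
$$\int\zeta_0V\cdot\nabla\phi_\delta\,dz=-\delta^{2-\nu}\Big(\frac{h^*(2-\nu)}2\int\psi\phi_1\,dz+o(1)\Big),\qquad[\phi_\delta]=O(\delta).$$
If $d\ge3$, then
$$\int\zeta_0V\cdot\nabla\phi_\delta\,dz=-\delta^{1-\nu}\Big(\int\phi_1\,V(p^0)\cdot\nabla\psi\,dz+o(1)\Big),\qquad[\phi_\delta]=O(1).$$
Here $V(p^0)\cdot\nabla\psi\not\equiv0$, since $V(p^0)$ is a nonzero vector along the edge and $\psi$ decays along such lines.

In both cases choose $\phi_1$ so that the leading coefficient is nonzero. Since $\nu>1$, for small $\delta$ the function $\phi=\phi_\delta$ satisfies
$$\Big|\int\zeta_0V\cdot\nabla\phi\,dp\Big|>K_0[\phi].$$
This strict inequality survives small changes of $\phi$ in $C^k$ and of $\zeta_0$ in $L^1$. Both sides of (A.14) are homogeneous in $\varphi$ for given $\zeta$. So there is $\epsilon>0$ such that
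$$\log f+a\phi'\notin E_n\qquad\text{whenever }0<|a|<\epsilon\text{ and }\|\phi'-\phi\|_{C^k}<\epsilon.\tag{A.15}$$

**Step 5: the covering.** We finish with a standard argument. In (A.15) we may take $\epsilon$ rational and $\phi\ne0$ from a fixed countable dense subset of $C^k(P)$. For each such $\phi$, fix a continuous linear functional $l$ with $l(\phi)=1$. Divide $E_n$ into countably many pieces, on each of which $(\phi,\epsilon)$ is constant and $l$ varies by less than $\epsilon$.

Two elements of one piece differ by $a\phi+\xi$, with $\xi\in\ker l$ and $|a|<\epsilon$. By (A.15), $\|\xi\|_{C^k}\ge\epsilon|a|$. The piece is therefore the graph of a Lipschitz function over a subset of $\ker l$. This function extends to a Lipschitz function on all of $\ker l$, so the piece lies in a Lipschitz hypersurface. ∎

### A.6 Corollary 1

Suppose the optimum also solves the relaxed problem. Let $w$ be Lipschitz and supported where every $x_s$ is bounded away from zero, and let $\bar w$ be its mean under $f$. Then $u+a(w-\bar w)$ is feasible in the relaxed problem for small $|a|$. Since $\mu[1]=0$, it follows that $\mu[w]=0$.

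Taking $w$ compactly supported in $O$ gives $m=0$. By Lemma 4, every $x_s$ is bounded away from zero near the top. So $\mu[w]=0$ for every Lipschitz $w$ supported there. This is property (c), which Theorem 2 excludes. ∎
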